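# LIPSCHITZ SELECTIONS OF CONVEX RELATIONS CHARACTERIZE $\ell_1$ AND $\ell_2$ AMONG INFINITE-DIMENSIONAL SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Near a core point of its domain, a closed convex relation between Banach spaces has truncations which are Lipschitz as set-valued maps. We ask when this can be improved to a single-valued Lipschitz selection. For relations from an infinite-dimensional separable Banach space to itself, the improvement is always available if the space is isomorphic to $\ell_1$ or $\ell_2$. On every other such space there is an everywhere defined closed convex process, no selection of which is Lipschitz on any ball. We first prove a domination theorem for Gaussian vectors in spaces of finite cotype, and then use it to construct the examples.

## 1. THE SELECTION PROBLEM

### 1.1 Motivation

All spaces are real Banach spaces, and terminology for relations follows Borwein (1981). A relation $H:X\to Y$ is *closed* or *convex* when its graph is. A *selection* is a function $s$ with $s(x)\in H(x)$. We use the word *process* for a relation whose graph is a closed convex cone and whose domain is all of $X$. By the closed graph theorem (Robinson (1972); Borwein (1981), Theorem 8), each process has a constant $c_H$ such that

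$$H(x)\text{ contains some } y \text{ with } \|y\|\le c_H\|x\|\qquad(x\in X). \tag{1.1}$$

More generally, let $H$ be closed and convex and let $x_0\in\operatorname{core}D(H)$. Theorem 8 and Proposition 3 of Borwein (1981) show that the intersection of $H(x)$ with a large ball is Lipschitz in the Hausdorff metric near $x_0$. The inverse function theorem of that paper (Theorem 15) combines this estimate with a multivalued contraction principle. A Lipschitz selection would permit the use of the ordinary contraction principle, and would give solutions depending in a Lipschitz way on the data.

We say that $(X,Y)$ has the *selection property* if every process from $X$ to $Y$ has a selection which is Lipschitz on some ball of positive radius.

### 1.2 The Main Theorems

**THEOREM 1:** *For an infinite-dimensional separable Banach space $X$ the following are equivalent.*

*(a) $X$ is isomorphic to $\ell_1$ or to $\ell_2$.*

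*(b) If $H:X\to X$ is closed and convex, $x_0\in\operatorname{core}D(H)$ and $y_0\in H(x_0)$, then $H$ has a Lipschitz selection $s$ near $x_0$ with $s(x_0)=y_0$.*

*(c) $(X,X)$ has the selection property.*

The main step does not require separability. Recall that a space is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly.

**THEOREM 2:** *Let $X$ and $Y$ be infinite-dimensional, and let $(X,Y)$ have the selection property.*

*(a) If $Y$ is not B-convex, then $X^*$ is injective and $X$ contains a copy of $\ell_1$.*

*(b) If $X$ is B-convex, then $X$ has type 2 and $Y$ has cotype 2.*

We do not know whether the conditions in (b), together with B-convexity of $Y$, are sufficient in general. They are sufficient for Lebesgue spaces.

**THEOREM 3:** *Let $1<p,q<\infty$, and let $X$ and $Y$ be infinite-dimensional $L_p$- and $L_q$-spaces respectively. Then $(X,Y)$ has the selection property exactly when $q\le2\le p$. In that case every process has a globally Lipschitz selection vanishing at zero.*

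Earlier general selection theorems give less than Lipschitz continuity. Borwein and Dontchev (2003) obtain continuous selections which are calm at a given point, and de Jeu and Messerschmidt (2014) obtain continuous homogeneous ones. Messerschmidt (2016) obtains selections which are pointwise Lipschitz on a dense set. An example of Aharoni and Lindenstrauss (1978) shows that a Lipschitz selection need not exist.

For linear relations on separable spaces the question reduces to one about linear liftings, by Godefroy and Kalton (2003). The closest classification known to us concerns the dual problem of linear extension. Castillo and Plichko (2010) prove that a uniformly finitely extensible space is either an $\mathcal L_\infty$-space or has type $p$ for every $p<2$ and cotype $q$ for every $q>2$. Part (a) of Theorem 2 is a linear argument corresponding to their first alternative. Our main contribution is part (b), in which convex relations reach the exponent 2 itself. The linear problem is not decided here.

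*Example 1:* The 2-convexified Tsirelson space has type 2 and cotype $q$ for every $q>2$, and is a weak Hilbert space, but it is not isomorphic to $\ell_2$ (Pisier (1989)). By Theorem 1, both it and its dual carry a process with no selection that is Lipschitz on any ball.

### 1.3 Some Standard Tools

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$, and let $|\cdot|$ be the Euclidean norm. Inequalities between symmetric matrices refer to the semidefinite order. For linear maps $u:\mathbb R^n\to X$ and $w:\mathbb R^n\to X^*$ set

$$\ell(u)=\mathbb E\|ug\|,\qquad \sigma(u)=\Big(\sum_i\|ue_i\|^2\Big)^{1/2},\qquad [u,w]=\sum_i\langle ue_i,we_i\rangle=\mathbb E\langle ug,wg\rangle .$$

The space $X$ has *type 2* if $\ell(u)\le C\sigma(u)$ for all $n$ and $u$, and *cotype 2* if $\sigma(u)\le C\ell(u)$. A space with both properties is isomorphic to a Hilbert space (Kwapień (1972)).

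A space $Z$ has *finite cotype* if, for some $r<\infty$ and $C$, all finite families satisfy $(\sum\|z_j\|^r)^{1/r}\le C\,\mathbb E\|\sum\pm z_j\|$, with independent random signs. Hölder's inequality and symmetrization then give, for independent centered random vectors $z_j$,

$$\frac1m\sum_{j=1}^m\mathbb E\|z_j\|\le\theta_m\,\mathbb E\Big\|\sum_{j=1}^m z_j\Big\|,\qquad \theta_m=2Cm^{-1/r}\to0. \tag{1.2}$$

We use the following published facts. General references are Pisier (1986; 1989).

**(T1)** There is an absolute constant $\kappa\ge1$ with $\mathbb EN(g)^2\le\kappa(\mathbb EN(g))^2$ for every seminorm $N$. If $G$ is centered Gaussian with covariance at most $I$, then $\mathbb EN(G)\le\mathbb EN(g)$. In particular $\ell(wA)\le\|A\|\ell(w)$ for every $n\times n$ matrix $A$.

**(T2)** (The Poincaré and Maurey–Pisier inequalities.) If $R:\mathbb R^n\to\mathbb R^n$ is Lipschitz and $\mathbb ER(g)=0$, then for every vector $a$ and linear map $w$,

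$$\mathbb E\langle R(g),a\rangle^2\le\mathbb E|\nabla R(g)^Ta|^2,\qquad \mathbb E\|wR(g)\|\le2\,\mathbb E\,\ell(w\nabla R(g)).$$

**(T3)** (Caffarelli (2000).) A probability measure with a positive log-concave density relative to $\gamma$ is the image of $\gamma$ under a 1-Lipschitz gradient $T$ of a convex function. Thus $\nabla T$ is symmetric and $0\le\nabla T\le I$ almost everywhere.

**(T4)** (Pisier (1982); Figiel and Tomczak-Jaegermann (1979).) Let $X$ be infinite-dimensional and B-convex. Then $X^*$ has finite cotype, and there is $K\ge1$ with the following properties.

(i) For each $u:\mathbb R^n\to X$ there is $w:\mathbb R^n\to X^*$ with $\ell(w)\le1$ and $\ell(u)\le K[u,w]$.

(ii) For each $n$ there are $\alpha:\ell_2^n\to X$ and $\beta:\ell_2^n\to X^*$ with $\|\alpha\|\le K$, $\|\beta\|\le1$ and $\langle\alpha a,\beta a'\rangle=\langle a,a'\rangle$.

**(T5)** Every infinite-dimensional space contains 2-isomorphic copies of all $\ell_2^n$. If a space is not B-convex, each of its closed subspaces of finite codimension contains 2-isomorphic copies of all $\ell_1^n$.

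## 2. GAUSSIAN DOMINATION

Throughout this section $Z$ has finite cotype and $w:\mathbb R^n\to Z$ is linear with $\ell(w)\le1$. Constants may depend on the sequence $(\theta_m)$ in (1.2), but not on $n$ or $w$. We shall bound $\|wa\|$ by a Hilbert–Schmidt term plus a seminorm of small Gaussian mean.

### 2.1 Random Contractions

**LEMMA 4:** *Let $M$ be a random symmetric matrix with $0\le M\le I$ and $\mathbb EM\le\delta I$. Then for every $k\ge1$,*

$$\mathbb E\,\ell(wM)\le\theta_k+k\delta. \tag{2.1}$$

**PROOF:** Take independent copies $M_1,\dots,M_k$ of $M$. Put $Q_0=I$, $Q_j=Q_{j-1}(I-M_j)$ and $A_j=Q_{j-1}M_j$. Since $M_j^2+(I-M_j)^2\le I$,

$$A_jA_j^T+Q_jQ_j^T\le Q_{j-1}Q_{j-1}^T .$$

Hence $\sum_jA_jA_j^T\le I$. Fix the matrices and take independent standard Gaussian vectors $g_j$. Then $\sum_jA_jg_j$ has covariance at most $I$, so (1.2) and (T1) give

$$\frac1k\sum_{j=1}^k\ell(wA_j)\le\theta_k. \tag{2.2}$$

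On the other hand $\mathbb E[A_j\mid M_j]=(I-\mathbb EM)^{j-1}M_j$, which differs from $M_j$ by a matrix of norm at most $k\delta$. Jensen's inequality and (T1) therefore give $\mathbb E\,\ell(wA_j)\ge\mathbb E\,\ell(wM)-k\delta$. Now take expectations in (2.2). □

### 2.2 Log-concave Observations

The combination of entropic smoothing with Caffarelli's theorem, used here and in 2.3, is borrowed from the work of Hua, Song and Tudose (2026) on Talagrand's convexity problem.

**LEMMA 5:** *For each $\eta>0$ there is $\delta>0$ with the following property. Let $J$ be a random index with finitely many values such that $\mathbb P(J=i\mid g)=\rho_i(g)$, where each $\rho_i$ is positive and log-concave. Put $b_i=\mathbb E[g\mid J=i]$. If $\mathbb E\,b_Jb_J^T\le\delta I$, then $\mathbb E\|wb_J\|\le\eta$.*

**PROOF:** Let $T_i$ be the map supplied by (T3) for the conditional law of $g$ given $J=i$. If $g'$ is a standard Gaussian vector independent of $J$, then $(J,T_J(g'))$ has the same law as $(J,g)$. Set

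$$R_i(a)=a-T_i(a)+b_i,\qquad M=\nabla R_J(g')=I-\nabla T_J(g').$$

Each $R_i$ has Gaussian mean zero, and $0\le M\le I$.

Let $a$ be a unit vector. Apply the Poincaré inequality to each $T_i-b_i$ and average over $i$. This gives

$$1-\delta\le\mathbb E\langle g-b_J,a\rangle^2\le\mathbb E|(I-M)a|^2\le1-\langle(\mathbb EM)a,a\rangle .$$

Thus $\mathbb EM\le\delta I$. By (T2) and Lemma 4,

$$\mathbb E\|wR_J(g')\|\le2(\theta_k+k\delta). \tag{2.3}$$

Now let $J_1,\dots,J_m$ be independent copies of $J$, independent of a standard Gaussian vector $g_0$. Define $g_j=T_{J_j}(g_{j-1})$. By induction each $g_j$ is standard Gaussian and is independent of the later indices. The definition of $R_i$ yields

$$\sum_{j=1}^mb_{J_j}=g_m-g_0+\sum_{j=1}^mR_{J_j}(g_{j-1}).$$

The summands on the left are independent and centered. Hence (1.2) and (2.3) give

$$\mathbb E\|wb_J\|\le\theta_m\big(2+2m(\theta_k+k\delta)\big).$$

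Choose $m$ with $3\theta_m\le\eta$, then $k$ with $4m\theta_k\le1$, and finally $\delta=1/(4mk)$. □

### 2.3 The Domination Theorem

**THEOREM 6:** *Let $Z$ have finite cotype and let $0<\eta\le1$. There is $C=C(Z,\eta)$ such that, for every $n$ and every $w:\mathbb R^n\to Z$ with $\ell(w)\le1$, one can find an $n\times n$ matrix $D$ and a seminorm $N$ satisfying*

$$\|wa\|\le|Da|+N(a)\quad(a\in\mathbb R^n),\qquad\|D\|_{HS}\le C,\qquad\mathbb EN(g)\le\eta. \tag{2.4}$$

**PROOF:** Take $\delta$ from Lemma 5 for the value $\eta/4$, and fix $C$ with $3C^{-2/3}\le\delta$. Since $w$ has finite rank, there are $t_1,\dots,t_d\in\mathbb R^n$ with

$$\|wa\|\le\max_i\langle t_i,a\rangle\le2\|wa\|. \tag{2.5}$$

Let $\mathcal P$ consist of the families $p=(p_1,\dots,p_d)$ for which some symmetric matrix $S$ satisfies $\operatorname{tr}S\le C^2$ and $p_ip_i^T\le S$ for all $i$. This set is compact and convex. Choose $\varepsilon>0$ with $\varepsilon\log d\le\eta/2$, and let $p$ minimize over $\mathcal P$ the smooth function

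$$\Phi(p)=\varepsilon\,\mathbb E\log\sum_i\exp\big(\langle t_i-p_i,g\rangle/\varepsilon\big).$$

Take a matrix $S$ associated with $p$, and set

$$D=S^{1/2},\qquad N_0(a)=\max_i\langle t_i-p_i,a\rangle,\qquad N(a)=\tfrac12\big(N_0(a)+N_0(-a)\big).$$

Then $N$ is a seminorm and $\mathbb EN(g)=\mathbb EN_0(g)$. Since $\langle p_i,a\rangle\le|Da|$, we have $\|wa\|\le|Da|+N_0(\pm a)$. This proves the first two assertions of (2.4).

For the third, define

$$\rho_i(a)=\frac{\exp(\langle t_i-p_i,a\rangle/\varepsilon)}{\sum_j\exp(\langle t_j-p_j,a\rangle/\varepsilon)}.$$

These functions are positive and log-concave, and they sum to one. Let $J$ and $b_i$ be as in Lemma 5. The entropy of a distribution on $d$ points is at most $\log d$, and so

$$N_0(a)\le\sum_i\rho_i(a)\langle t_i-p_i,a\rangle+\varepsilon\log d .$$

Taking expectations and using (2.5), we obtain

$$0\le\mathbb EN(g)\le2\,\mathbb E\|wb_J\|-\mathbb E\langle p_J,b_J\rangle+\eta/2. \tag{2.6}$$

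The gradient of $\Phi$ with respect to $p_i$ is $-\mathbb P(J=i)\,b_i$. Minimality therefore gives $\mathbb E\langle p'_J,b_J\rangle\le\mathbb E\langle p_J,b_J\rangle$ for every $p'\in\mathcal P$. For a unit vector $a$, the family $p_i'=C\operatorname{sign}(\langle b_i,a\rangle)\,a$ lies in $\mathcal P$. Hence

$$0\le C\,\mathbb E|\langle b_J,a\rangle|\le\mathbb E\langle p_J,b_J\rangle. \tag{2.7}$$

Jensen's inequality gives $\mathbb E\|wb_J\|\le1$ and $\mathbb E\langle b_J,a\rangle^4\le3$. The first bound, with (2.6) and (2.7), shows that $\mathbb E|\langle b_J,a\rangle|\le3/C$. By Hölder's inequality,

$$\mathbb E\langle b_J,a\rangle^2\le(3/C)^{2/3}\,3^{1/3}\le\delta .$$

Lemma 5 now gives $\mathbb E\|wb_J\|\le\eta/4$. Returning to (2.6) and (2.7), we conclude that $\mathbb EN(g)\le\eta$. □

## 3. NECESSARY CONDITIONS

### 3.1 The Test Process

Let $F$ be finite-dimensional. For $u:\mathbb R^n\to X$ and $v:\mathbb R^n\to F^*$, let $\nu(u,v)$ denote the projective norm of $\sum_iue_i\otimes ve_i$ in $X\otimes F^*$. Clearly

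$$\nu(u,v)\le\sigma(u)\sigma(v). \tag{3.1}$$

**PROPOSITION 7:** *Let $Y$ be infinite-dimensional and let $(X,Y)$ have the selection property. There are a closed subspace $Y_0\subset Y$ of finite codimension and a constant $L\ge1$ such that the following holds. Suppose that $F\subset Y_0$ is finite-dimensional, that $w:\mathbb R^n\to X^*$ and $v:\mathbb R^n\to F^*$ are linear, and that $N$ is a seminorm with*

$$\|wa\|\le\|va\|+N(a)\qquad(a\in\mathbb R^n). \tag{3.2}$$

*Then every linear $u:\mathbb R^n\to X$ satisfies*

$$[u,w]\le L\big(\nu(u,v)+\ell(u)\,\mathbb EN(g)\big). \tag{3.3}$$

**PROOF:** Assume that no such $Y_0$ and $L$ exist. We construct a process with no selection that is Lipschitz on a ball.

Write $Y=\mathbb Re\oplus Y_1$ with $Y_1$ closed. Given $Y_k$, choose $F_k\subset Y_k$ and data $u_k,v_k,w_k,N_k$ which satisfy (3.2) and violate (3.3) with $L=4^k$. Take finitely many norm-one functionals which norm $F_1+\dots+F_k$ to within a factor 2, and let $Y_{k+1}$ be the intersection of their kernels with $Y_k$. Then

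$$\|y\|\le2\|y+y'\|\qquad(y\in F_1+\dots+F_k,\ y'\in Y_{k+1}).$$

The sum of the $F_k$ is therefore direct. Its coordinate maps $P_k$ extend to its closure $V$ with norm at most 4.

Let $H(x)$ consist of all $te+y$, with $t\in\mathbb R$ and $y\in V$, such that

$$2^{-k}\langle x,w_ka\rangle\le\langle P_ky,v_ka\rangle+tN_k(a)\qquad\text{for all }k\text{ and }a. \tag{3.4}$$

These are continuous linear inequalities in $(x,t,y)$, so the graph of $H$ is a closed convex cone.

Let $\|x\|\le1$. By (3.2), the functional $a\mapsto\langle x,w_ka\rangle$ is dominated by $\|v_ka\|+N_k(a)$. The Hahn–Banach theorem supplies $y_k\in F_k$ with $\|y_k\|\le1$ and

$$\langle x,w_ka\rangle\le\langle y_k,v_ka\rangle+N_k(a)\qquad\text{for all }a .$$

Thus $e+\sum_k2^{-k}y_k\in H(x)$, and $H$ is a process.

Suppose that a selection $s_0$ is Lipschitz on the closed ball of radius $r$ about $x_0$. Choose $y_0\in H(-x_0)$. The formulas

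$$s(0)=0,\qquad s(x)=\frac{\|x\|}{r}\Big(s_0\big(x_0+rx/\|x\|\big)+y_0\Big)$$

define a selection which is Lipschitz on all of $X$. Write $s(x)=t(x)e+y(x)$, and let $\Lambda$ be a common Lipschitz constant for $t$ and all the maps $f_k=P_ky$. Substitute $x=u_kg$ and $a=g$ in (3.4) and take expectations. Since $|t(x)|\le\Lambda\|x\|$, the Cauchy–Schwarz inequality and (T1) give

$$2^{-k}[u_k,w_k]\le\mathbb E\langle f_k(u_kg),v_kg\rangle+\Lambda\kappa\,\ell(u_k)\,\mathbb EN_k(g). \tag{3.5}$$

To estimate the first term on the right, let $X_0\subset X$ be any finite-dimensional subspace containing the range of $u_k$. On $X_0$ the map $f_k$ is a uniform limit of smooth $\Lambda$-Lipschitz maps $f$. For such a map, Gaussian integration by parts gives

$$\mathbb E\langle f(u_kg),v_kg\rangle=\sum_i\langle Su_ke_i,v_ke_i\rangle,\qquad S=\mathbb E\,\nabla f(u_kg):X_0\to F_k .$$

Since $\|S\|\le\Lambda$, this is at most $\Lambda$ times the projective norm of $\sum_iu_ke_i\otimes v_ke_i$ in $X_0\otimes F_k^*$. Passing to the limit and taking the infimum over $X_0$ bounds the term by $\Lambda\nu(u_k,v_k)$.

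So (3.5) proves (3.3) for the $k$-th data with $L=2^k\Lambda\kappa$. This contradicts their choice as soon as $2^k\ge\Lambda\kappa$. □

For the rest of the section assume the hypotheses of Theorem 2, and fix $Y_0$ and $L$ as above.

### 3.2 A Proof of Theorem 2(a)

Let $F\subset Y_0$ be finite-dimensional, let $G$ be a subspace of $F^*$, and let $T:G\to X^*$ have norm at most one. Apply (3.3) with $v$ taking values in $G$, with $w=Tv$ and with $N=0$. It says that the functional $x\otimes f\mapsto\langle x,Tf\rangle$ on $X\otimes G$ is bounded by $L$ in the projective norm of $X\otimes F^*$. By the Hahn–Banach theorem, $T$ extends to $F^*$ with norm at most $L$.

Suppose $Y$ is not B-convex. By (T5), the spaces $F^*$ include 2-isomorphic copies of every $\ell_\infty^m$. Hence every finite-dimensional space embeds in one of them with distortion at most 4. Operators into $X^*$ therefore extend between any two nested finite-dimensional spaces, with loss of a factor at most $4L$. Taking pointwise weak* limits along an ultrafilter removes the restriction on dimension, so $X^*$ is injective.

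A space with injective dual is an $\mathcal L_1$-space (Lindenstrauss and Rosenthal (1969)). An infinite-dimensional $\mathcal L_1$-space contains $\ell_1$ (Lindenstrauss and Pełczyński (1968)). □

### 3.3 A Proof of Theorem 2(b)

Let $X$ be B-convex, with $K$ as in (T4).

*Cotype of the target.* Let $z:\mathbb R^n\to Y_0$ satisfy $\ell(z)=1$, and let $F$ be its range. Choose $v:\mathbb R^n\to F^*$ with $\sigma(v)=1$ and $[z,v]=\sigma(z)$. Define a matrix $B$ by $\langle Ba,a'\rangle=\langle za,va'\rangle$. Polar decomposition gives an orthogonal $U$ such that $A=BU$ is positive semidefinite and

$$\tau:=\operatorname{tr}A\ge\operatorname{tr}B=\sigma(z).$$

Since $|A^{1/2}a|^2=\langle zUa,va\rangle\le\|zUa\|\,\|va\|$, we have

$$2|A^{1/2}a|\le\|va\|+\|zUa\|. \tag{3.6}$$

With $\alpha,\beta$ from (T4)(ii), put

$$u=\alpha A^{1/2},\qquad w=2\beta A^{1/2},\qquad N(a)=\|zUa\| .$$

Then (3.6) gives (3.2). Moreover $[u,w]=2\tau$ and $\mathbb EN(g)=1$, while $\sigma(u)$ and $\ell(u)$ are both at most $K\sqrt\tau$. By (3.1) and (3.3), $2\tau\le2LK\sqrt\tau$. Hence $\sigma(z)\le L^2K^2$. Thus $Y_0$ has cotype 2, and so does $Y$.

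*Type of the domain.* Let $u:\mathbb R^n\to X$ satisfy $\ell(u)=1$. By (T4)(i) there is $w$ with $\ell(w)\le1$ and $[u,w]\ge1/K$. Apply Theorem 6 in $Z=X^*$ with $\eta=1/(2KL)$. This gives $D$, $N$ and a constant $C$ which does not depend on $n$ or $u$.

By (T5) there are $F\subset Y_0$ and $v:\mathbb R^n\to F^*$ with $|Da|\le\|va\|\le2|Da|$. Then (3.2) holds and $\sigma(v)\le2C$. From (3.1) and (3.3),

$$\frac1K\le2LC\,\sigma(u)+\frac1{2K}.$$

Therefore $\ell(u)\le4KLC\,\sigma(u)$, and $X$ has type 2. □

## 4. SUFFICIENT CONDITIONS AND THE CLASSIFICATION

### 4.1 A Proof of Theorem 3

The space $X$ is B-convex. It has type 2 only if $p\ge2$, and $Y$ has cotype 2 only if $q\le2$. Necessity therefore follows from Theorem 2(b).

For sufficiency we pass to finite weighted graphs, as Ball (1992) does for Lipschitz extension. The weak type estimate below uses the obstacle argument of Ouyang, Spector and Stockdale (2026). That argument was carried to manifolds by Chen, Jiang, Li and Li (2026), and to graphs by Wang (2026). We include the short finite version that we need.

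Let $q\le2\le p$ and let $V\subset X\setminus\{0\}$ be finite. Functions on $V$ are given the value zero at $0$. Let $\mu$ be a strictly positive probability on the edges of the complete graph on $V\cup\{0\}$. Orient the edges arbitrarily, and put

$$m(x)=\sum_{e\ni x}\mu(e)\quad(x\in V),\qquad \nabla f(x,x')=\frac{f(x)-f(x')}{\|x-x'\|}.$$

The measure $m$ has mass at most 2. Regard $\nabla$ as a map from $L_2(m)$ to $L_2(\mu)$, and set $\Delta=\nabla^*\nabla$. This operator is positive definite, has non-positive off-diagonal entries, and satisfies $\Delta1\ge0$. In particular $e^{-t\Delta}$ has non-negative entries. Up to positive constant factors,

$$\Delta^{-1/2}=\int_0^\infty e^{-t\Delta}\,t^{-1/2}\,dt,\qquad \Delta^{1/2}=\int_0^\infty(I-e^{-t\Delta})\,t^{-3/2}\,dt .$$

Hence $\Delta^{-1/2}$ has non-negative entries, $\Delta^{1/2}$ has non-positive off-diagonal entries, and $\Delta^{1/2}1=\Delta^{-1/2}\Delta1\ge0$.

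The operator $R=\nabla\Delta^{-1/2}$ is an isometry on $L_2$. We claim that

$$\|Rf\|_{L_r(\mu)}\le C_r\|f\|_{L_r(m)}\qquad(1<r\le2), \tag{4.1}$$

where $C_r$ depends only on $r$.

Given $f\ge0$ and $\lambda>0$, minimize $\frac12\langle\Delta^{1/2}\varphi,\varphi\rangle-\langle f-\lambda,\varphi\rangle$ over $\varphi\ge0$. Put $h=f-\Delta^{1/2}\varphi$. The optimality conditions say that $h\le\lambda$, with equality on $\Omega=\{\varphi>0\}$. Off $\Omega$ we have $\Delta^{1/2}\varphi\le0$, so $h\ge0$ everywhere. Also $\|h\|_1\le\|f\|_1$, because $\Delta^{1/2}1\ge0$. Now $Rf=Rh+\nabla\varphi$, and $\nabla\varphi$ vanishes on edges which miss $\Omega$. Therefore

$$\mu\{|Rf|>\lambda\}\le m(\Omega)+\lambda^{-2}\|h\|_2^2\le2\|f\|_1/\lambda .$$

Splitting a general $f$ into positive and negative parts and applying Marcinkiewicz interpolation proves (4.1).

Let $H$ be a process, let $\iota:V\to X$ be the inclusion, and put $\xi=\Delta^{1/2}\iota=R^*\nabla\iota$. We have $\|\nabla\iota\|=1$ on every edge. Duality in (4.1) and Fubini's theorem give $\|\xi\|_{L_p(m;X)}\le C_{p'}$, where $p'=p/(p-1)$.

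Use (1.1) to choose $\zeta(x)\in H(\xi(x))$ with $\|\zeta(x)\|\le c_H\|\xi(x)\|$, and set $y=\Delta^{-1/2}\zeta$. Each pair $(x,y(x))$ is a non-negative combination of the pairs $(\xi(x'),\zeta(x'))$. Thus $y(x)\in H(x)$. By (4.1), Fubini's theorem and $q\le p$,

$$\int\|\nabla y\|\,d\mu\le C_q\|\zeta\|_{L_q(m;Y)}\le C:=2c_HC_qC_{p'}. \tag{4.2}$$

For an arbitrary probability $\mu$, averaging with the uniform one gives a selection on $V$ with $\int\|\nabla y\|\,d\mu\le2C$. The functions on the edges which dominate $\|\nabla y\|$ for some selection $y$ form a convex set that is closed upwards. This set contains the constant $3C$, since otherwise separation would produce a probability contradicting the last bound.

So there is a $3C$-Lipschitz selection on each $V\cup\{0\}$, vanishing at zero. Take a pointwise weak limit along an ultrafilter as $V$ increases. The space $Y$ is reflexive and the values of $H$ are weakly closed, so the limit is the required selection. □

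### 4.2 A Proof of Theorem 1

*(a) implies (b).* Every process from $X$ to $X\times\mathbb R$ has a Lipschitz selection vanishing at zero. For $X=\ell_2$ this is Theorem 3. For $X=\ell_1$, use (1.1) to choose bounded vectors $y_i^\pm$ in the images of $\pm e_i$, and take

$$s(x)=\sum_i\big(x_i^+y_i^++x_i^-y_i^-\big).$$

Now let $H$ be as in (b), translated so that $x_0=y_0=0$. The closure of

$$\{(tx,(ty,t)) : t\ge0,\ y\in H(x)\}$$

is the graph of a process, because $0\in\operatorname{core}D(H)$. The graph of $H$ is closed and convex and contains the origin. Hence any point $(x,(y,t))$ of this closure with $t<1$ satisfies $y\in H(x)$. If $(y(x),t(x))$ is a Lipschitz selection vanishing at zero, then $y(x)$ is the required selection near zero.

*(b) implies (c).* This is immediate.

*(c) implies (a).* If $X$ is B-convex, it has type 2 and cotype 2 by Theorem 2(b). By Kwapień's theorem it is isomorphic to $\ell_2$.

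Otherwise Theorem 2(a) gives a subspace $W\subset X$ isomorphic to $\ell_1$. Since $X$ is separable, there is a continuous linear surjection $Q:W\to X$. The process $Q^{-1}$ has a selection which is Lipschitz on a ball, and hence a globally Lipschitz one, as in the proof of Proposition 7. A surjection onto a separable space with a Lipschitz right inverse has a continuous linear right inverse (Godefroy and Kalton (2003), Corollary 3.2). Thus $X$ is isomorphic to an infinite-dimensional complemented subspace of $\ell_1$, and so to $\ell_1$ (Pełczyński (1960)). □

### 4.3 The Inverse Function Theorem

We finish by returning to Theorem 15 of Borwein (1981).

**COROLLARY 8:** *Let $X$ be infinite-dimensional and separable. Consider relations $\Theta=f+H:X\times X\to X$, where $H$ is closed and convex and $f$ is continuously Fréchet differentiable near $x_0$. Suppose that $y_0\in\Theta(x_0)$ and that*

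$$\nabla\Theta(x_0)(h)=f(x_0)+\nabla f(x_0)h+H(x_0+h)$$

*is open at $y_0$.*

*(a) If $X$ is isomorphic to $\ell_1$ or $\ell_2$, there is a Lipschitz map $x(\cdot)$ near $y_0$ with $x(y_0)=x_0$ and $y\in\Theta(x(y))$.*

*(b) For every other $X$ this conclusion can fail, even when $f$ is linear and $H$ equals $\{0\}$ on a closed convex cone and is empty elsewhere.*

**PROOF:** (a) Here $X\times X$ is isomorphic to $X$. By Theorem 1, $\nabla\Theta(x_0)^{-1}$ has a $\Lambda$-Lipschitz selection $s$ near $y_0$ with $s(y_0)=0$. The remainder

$$r(h)=f(x_0+h)-f(x_0)-\nabla f(x_0)h$$

is $1/(2\Lambda)$-Lipschitz on a sufficiently small ball $\|h\|\le\varepsilon$. For $\|y-y_0\|\le\varepsilon/(2\Lambda)$, the map $h\mapsto s(y-r(h))$ is a contraction of that ball with constant $1/2$. Its fixed point $h(y)$ is $2\Lambda$-Lipschitz in $y$, vanishes at $y_0$, and satisfies $y\in\Theta(x_0+h(y))$.

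(b) By Theorem 1 there is a process on $X$ with no selection that is Lipschitz on a ball. Take its graph as the cone, let $f$ be the first coordinate projection, and put $x_0=0$ and $y_0=0$. Openness follows from (1.1). The second coordinate of a Lipschitz solution $x(y)$ would be a Lipschitz selection of that process near zero. □
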